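\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{re}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{A multiscale anchored momentum descent ascent algorithm with near-optimal complexity for stochastic nonconvex-concave minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

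\begin{document}
\maketitle

\begin{abstract}
We study stochastic minimax problems whose sample functions are smooth, nonconvex in the primal variable and concave in the dual variable. We give a single-loop multiscale anchored momentum descent ascent algorithm (MAMDA) that finds an $\eps$-stationary point of the objective function with $\cO(\eps^{-3})$ iterations and $\cO(\eps^{-3}\log^2(1/\eps))$ stochastic gradient evaluations. This improves the $\tilde{\cO}(\eps^{-6.5})$ bound of Zhang and Xu under their assumptions, as well as the later $\cO(\eps^{-4.5})$ bound on the number of stochastic gradients. The result allows constraints and nonsmooth convex terms. Up to the logarithmic factor, it matches the $\Omega(\eps^{-3})$ lower bound for mean-square smooth nonconvex minimization.
\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the problem
\begin{equation}\label{prob}
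\min_{x\in\X}\max_{y\in\Y}\ g(x,y)=\E_{\zeta}[G(x,y,\zeta)].
\end{equation}
Here $\X\subseteq\mathbb{R}^{d_x}$ is closed and convex, $\Y\subseteq\mathbb{R}^{d_y}$ is compact and convex, and both are nonempty. The law of $\zeta$ is available only through samples. Each $G(\cdot,\cdot,\zeta)$ is smooth and concave in $y$, but need not be convex in $x$. A standard example is the minimization of the largest of several expected losses, where $G$ is linear in $y$. We ask how many stochastic gradients are needed to satisfy the first-order conditions of both players to accuracy $\eps$. This criterion is called stationarity of the objective function, or game stationarity.

Zhang and Xu \cite{ZX} combined dual regularization with recursive momentum in the single-loop FORMDA algorithm. They proved a bound of $\tilde{\cO}(\eps^{-6.5})$ iterations with a fixed batch size. Further variance-reduced schemes appear in \cite{Jiang,Khan}. The best bounds we know of are due to Zhang, Zhang, Xu and Dai \cite{SPDE}. Their stochastic projected damped extragradient method (SPDE) needs $\cO(\eps^{-5})$ stochastic gradients under bounded variance. Its variant VR-SPDE needs $\cO(\eps^{-4.5})$ under mean-square smoothness. Both take $\cO(\eps^{-2.5})$ iterations with large batches. Without a dual variable, the optimal number of stochastic gradients under mean-square smoothness is $\Theta(\eps^{-3})$ \cite{Arj,SPIDER,SNVRG}.

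We show that the dual variable does not change this exponent. Our algorithm, MAMDA, reaches an $\eps$-stationary point of \eqref{prob} with
\[
\cO\big(\eps^{-3}\log^2(1/\eps)\big)
\]
stochastic gradients. Each iteration makes one projected step in each variable, and every batch after the first has polylogarithmic size. The bound is independent of the dimensions.

The theorem covers every problem admitted in \cite{ZX}. It does use the concavity of the samples in $y$. This property is part of the formulation in \cite{ZX}, whereas the proofs in \cite{ZX,SPDE} need only the concavity of $g$. Remark \ref{re:mean} shows that our analysis also improves on \cite{SPDE} under that weaker hypothesis.

\subsection{Related Works.}
For deterministic nonconvex-concave problems, Lin, Jin and Jordan \cite{LJJ} obtained game stationarity with $\tilde{\cO}(\eps^{-2.5})$ gradients. Optimal deterministic complexities are studied in \cite{Pan,ZXS}. The smoothed GDA method of Zhang et al. \cite{SGDA} uses a slowly moving proximal center for $x$, and Li et al. \cite{Li} combine it with a dual perturbation. We use both devices. Zheng et al. \cite{DSGDA} also attach a moving center to $y$, through a concave quadratic term. Our dual anchor terms have the opposite sign.

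A different criterion is stationarity of the Moreau envelope of $\max_{y\in\Y}g(\cdot,y)$. For it, SAPD+ \cite{SAPD} needs $\cO(\eps^{-6})$ stochastic gradients, and lower bounds of this order are known for zero-respecting algorithms \cite{Wu,Song}. Those lower bounds do not apply to game stationarity.

Our estimators are built from the recursive momentum (STORM) of Cutkosky and Orabona \cite{STORM}, which was applied to minimax problems in \cite{Huang,ZX}. Writing a gradient as a telescoping sum over several reference points is the idea of SNVRG \cite{SNVRG}. Using cocoercivity to contract the norm of a recursive estimator comes from the analysis of SARAH \cite{SARAH}, extended to variational inequalities in \cite{BG}. As in \cite{SPDE}, we track a regularized saddle value together with a normal-cone residual.

\medskip\noindent\textbf{Notations.}
We write $z=(x,y)$, $\Z=\X\times\Y$ and $V(z)=(\nabla_xg(z),-\nabla_yg(z))$. The two blocks of a vector $p$ are $p^x$ and $p^y$. The norm $\|\cdot\|$ is Euclidean. For a closed convex set $C$, the projection, normal cone and indicator function are $\mathcal{P}_C$, $N_C$ and $\iota_C$. One stochastic gradient means one evaluation of $\nabla G(z,\zeta)$.

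Section \ref{sec2} describes and analyzes the algorithm, including its nonsmooth version. Section \ref{sec3} compares the result with the known lower bound, and Section \ref{sec4} concludes.

\section{A Multiscale Anchored Momentum Descent Ascent Algorithm}\label{sec2}
Let $L$ be the smoothness constant of Assumption \ref{ass1} below. All other parameters are determined by an integer $J\ge1$:
\begin{equation}\label{par}
\begin{gathered}
\rho=2^{-J},\qquad \nu=\frac{\rho}{J},\qquad \eta=\frac{\rho}{100},\qquad \alpha=\frac{\eta}{L},\qquad\beta=\frac{1}{100L},\\
\gamma=\frac{\rho}{10^4},\qquad \gamma_j=2^{-j}\gamma\quad(0\le j\le J),\qquad \theta=\gamma_J=\gamma\rho=\eta^2 .
\end{gathered}
\end{equation}
Besides the iterate $z_k$, the algorithm keeps $J$ \emph{anchors} $z_k^j=(x_k^j,y_k^j)$. The $j$th anchor is a moving average of the iterates with rate $\gamma_j$. We also put $z_k^0=z_k$. Iteration $k$ works with $g_k=g+\psi_k$, where
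\begin{equation}\label{psi}
\psi_k(z)=L\Big(\|x-x_k^1\|^2-\rho\|y-y_0\|^2+\frac{\nu}{2}\sum_{j=1}^J\|z-z_k^j\|^2\Big).
\end{equation}
The same anchors split the primal gradient into $J+1$ pieces:
\[
H_k^j(\zeta)=\nabla_xG(z_k^j,\zeta)-\nabla_xG(z_k^{j+1},\zeta)\quad(0\le j<J),\qquad H_k^J(\zeta)=\nabla_xG(z_k^J,\zeta).
\]
These pieces sum to $\nabla_xG(z_k,\zeta)$, and each has its own momentum estimator. For a batch $I$, let $H_k^j(I)$ be the average of $H_k^j(\zeta)$ over $I$. Algorithm \ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Multiscale Anchored Momentum Descent Ascent (MAMDA)}\label{alg}
\textbf{Step 1}: Input $z_0\in\Z$ and integers $J,K\ge1$. Put $z_0^j=z_0$ for all $j$, $w_0=0$, and $v_0^j=0$ for $j<J$. Let $v_0^J=H_0^J(I_0)$ for a batch $I_0$ of $4^J$ samples. Set $k=0$.

\smallskip
\textbf{Step 2}: With $v_k=\sum_{j=0}^Jv_k^j$, compute
\begin{align}
x_{k+1}&=\mathcal{P}_{\X}\big(x_k-\alpha(v_k+\nabla_x\psi_k(z_k))\big),\label{upx}\\
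y_{k+1}&=\mathcal{P}_{\Y}\big(y_k+\beta(w_k+\nabla_y\psi_k(z_k))\big),\label{upy}\\
z_{k+1}^j&=z_k^j+\gamma_j(z_k-z_k^j),\qquad 1\le j\le J.\label{upa}
\end{align}
\textbf{Step 3}: Draw batches $I_{k+1}^0,\dots,I_{k+1}^J$ of $J$ samples each and one further sample $\zeta_{k+1}$, all fresh and independent. Compute
\begin{align}
v_{k+1}^j&=H_{k+1}^j(I_{k+1}^j)+(1-\gamma_j)\big[v_k^j-H_k^j(I_{k+1}^j)\big],\qquad0\le j\le J,\label{upv}\\
w_{k+1}&=\nabla_yG(z_{k+1},\zeta_{k+1})+(1-\theta)\big[w_k-\nabla_yG(z_k,\zeta_{k+1})\big].\label{upw}
\end{align}
\textbf{Step 4}: Increase $k$ by one. If $k<2K$, return to Step 2. Otherwise output $z_{\hat k}$, where $\hat k$ is drawn uniformly from $\{K,\dots,2K-1\}$, independently of the samples.
\end{algorithm}

One iteration uses at most $4J^2+2J+2\le8J^2$ stochastic gradients, and each sample is evaluated at no more than four points.

The main difference from FORMDA is the double role of the anchors. The variance of $v_k$ is governed by the distances $\|z_k-z_k^j\|$. The last term of \eqref{psi} has a positive sign in \emph{both} variables, so moving an anchor toward the saddle point of $g_k$ lowers the saddle value. The total decrease is bounded, and this controls the distances on all $J$ time scales at once. Since $J\nu=\rho$, the function $g_k$ remains strongly concave in $y$.

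Throughout, $G$ is jointly measurable, $g$ and each $G(\cdot,\zeta)$ are continuously differentiable near $\Z$, and $\E[\nabla G(z,\zeta)]=\nabla g(z)$. We make three assumptions.

\begin{ass}\label{ass1}
There is $L>0$ such that
\begin{itemize}
\item[(i)] $\E\|\nabla G(z',\zeta)-\nabla G(z,\zeta)\|^2\le L^2\|z'-z\|^2$ for all $z,z'\in\Z$;
\item[(ii)] for every $\zeta$ and $x\in\X$, the function $G(x,\cdot,\zeta)$ is concave on $\Y$ with $L$-Lipschitz gradient.
\end{itemize}
\end{ass}

\begin{ass}\label{ass2}
There is $\delta>0$ such that, for all $z\in\Z$,
\[
\E\|\nabla_xG(z,\zeta)-\nabla_xg(z)\|^2\le\delta^2,\qquad \E\|\nabla_yG(z,\zeta)-\nabla_yg(z)\|^2\le\delta^2 .
\]
\end{ass}

\begin{ass}\label{ass3}
The diameter of $\Y$ is at most $D$, and $\Phi(x)=\max_{y\in\Y}g(x,y)$ has a finite infimum $\Phi_*$ over $\X$.
\end{ass}

In \cite{ZX}, every sample is concave in $y$ and satisfies four blockwise Lipschitz conditions with a constant $l$. This gives Assumption \ref{ass1} with $L=2l$. Assumption \ref{ass2} is the same as theirs, and Assumption \ref{ass3} holds there because both sets are compact.

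\begin{defi}\label{def}
The stationarity residual of \eqref{prob} at $z\in\Z$ is
\[
\cR(z)=\operatorname{dist}\big(0,V(z)+N_{\Z}(z)\big).
\]
A random point $z$ is \emph{$\eps$-stationary} if $\E[\cR(z)^2]\le\eps^2$.
\end{defi}

This is the criterion of \cite{SPDE}. It dominates the stationarity gap of \cite{ZX}: for all $a,b>0$,
\[
\Big\|\Big(\tfrac1a\big(x-\mathcal{P}_{\X}(x-a\nabla_xg(z))\big),\ \tfrac1b\big(y-\mathcal{P}_{\Y}(y+b\nabla_yg(z))\big)\Big)\Big\|\le\cR(z).
\]
Indeed, $x=\mathcal{P}_{\X}(x+an^x)$ and $y=\mathcal{P}_{\Y}(y+bn^y)$ for every $n\in N_{\Z}(z)$, and projections are nonexpansive.

The starting point enters our bounds through
\begin{equation}\label{C0}
C_0=\Phi(x_0)-\Phi_*+2D\|\nabla_yg(z_0)\|+\frac{\|\nabla g(z_0)\|^2}{L},
\end{equation}
which does not depend on $\eps$.

\subsection{Complexity analysis.}\label{sec21}
Assumptions \ref{ass1}--\ref{ass3} are in force in this subsection. We make two reductions.

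First, dividing $G$ by $L$ leaves the iterates unchanged and divides $\delta$, $C_0$ and $\cR$ by $L$. \emph{We therefore take $L=1$ in the lemmas and proofs.}

Second, we may assume that $\Z$ has nonempty interior. Otherwise, restrict all functions to its affine hull. This replaces every gradient and estimator by its projection onto the parallel subspace. It preserves the assumptions, changes neither the iterates nor $\cR$, and does not increase $C_0$.

We use the mutually dual norms
\[
\|z\|_\rho^2=\|x\|^2+\rho\|y\|^2,\qquad \|p\|_*^2=\|p^x\|^2+\rho^{-1}\|p^y\|^2,
\]
and write $\langle\cdot,\cdot\rangle_*$ for the inner product of the second. Let $F_k=(\nabla_xg_k,-\nabla_yg_k)$. For $z,z'\in\Z$, let $\Delta$ denote a value at $z'$ minus the value at $z$. Since $J\nu=\rho$,
\begin{equation}\label{dF}
\Delta F_k=\Delta V+\big((2+\rho)\Delta x,\ \rho\Delta y\big).
\end{equation}
In particular, $m(z,z')=\langle\Delta F_k,\Delta z\rangle$ does not depend on $k$. The first lemma shows that $m$ controls both the change of $F_k$ and the noise in the dual gradient. Part (b) is a saddle-point version of the Baillon--Haddad inequality.

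\begin{lem}\label{lem1}
For $z,z'\in\Z$ and $m=m(z,z')$,
\begin{itemize}
\item[(a)] $m\ge\|\Delta z\|_\rho^2\ge\rho\|\Delta z\|^2$;
\item[(b)] $\E\|\nabla_yG(z',\zeta)-\nabla_yG(z,\zeta)\|^2\le2m$;
\item[(c)] $\|\Delta F_k\|_*^2\le m/\eta$.
\end{itemize}
\end{lem}

\begin{proof}
By Assumption \ref{ass1}, $\nabla g$ is $1$-Lipschitz and $g+\frac12\|x\|^2$ is convex-concave. Hence $\langle\Delta V,\Delta z\rangle+\|\Delta x\|^2\ge0$, and (a) follows from \eqref{dF}.

For (b), it suffices by \eqref{dF} to prove
\begin{equation}\label{coco}
\E\|\Delta\nabla_yG\|^2\le4\|\Delta x\|^2+2\langle\Delta V,\Delta z\rangle .
\end{equation}
Suppose first that $z$ and $z'$ are interior points. Let $G_s(\cdot,\zeta)$ and $g_s$ be the convolutions of $G(\cdot,\zeta)$ and $g$ with a smooth probability density supported in the ball of radius $s$. For small $s$, they are smooth near the segment $[z,z']$ and inherit Assumption \ref{ass1} there, by Jensen's inequality.

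At a point of the segment, put $B=\nabla^2G_s$ and $\bar B=\nabla^2g_s$. Fubini's theorem gives $\E B=\bar B$. Assumption \ref{ass1}(i) and Fatou's lemma give $\E\|Bp\|^2\le\|p\|^2$ for every $p$, so $\|\bar B\|\le1$. Assumption \ref{ass1}(ii) gives $-I\preceq B_{yy}\preceq0$, so $B_{yy}^2\preceq-B_{yy}$. Therefore
\begin{align*}
\E\|B_{yx}\Delta x+B_{yy}\Delta y\|^2
&\le2\|\Delta x\|^2-2\Delta y^{\top}\bar B_{yy}\Delta y\\
&\le4\|\Delta x\|^2+2\big(\Delta x^{\top}\bar B_{xx}\Delta x-\Delta y^{\top}\bar B_{yy}\Delta y\big).
\end{align*}
Along $\tau\mapsto z+\tau\Delta z$, the vector on the left is the derivative of $\nabla_yG_s$. The last bracket is the derivative of $\langle(\nabla_xg_s,-\nabla_yg_s),\Delta z\rangle$, because the mixed terms cancel. Integrating over $\tau\in[0,1]$ and using Jensen's inequality proves \eqref{coco} for $G_s$. Continuity of the gradients and Fatou's lemma allow us to let $s\to0$, and then to pass to boundary points. This proves (b).

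Finally, the $x$-block of \eqref{dF} has norm at most $4\|\Delta z\|\le4\sqrt{m/\rho}$. By (a), (b) and Jensen's inequality, its $y$-block has norm at most $\sqrt{2m}+\sqrt{\rho m}\le3\sqrt m$. Thus $\|\Delta F_k\|_*^2\le25m/\rho\le m/\eta$.
\end{proof}

We now introduce the quantities to be estimated. Fix $K\ge1/\theta$ and $N=2K$. A sum $\sum_k$ without limits runs over $0\le k<N$. Let $\E_k$ denote expectation conditional on all samples used to form $v_0,w_0,\dots,v_k,w_k$. These samples also determine $z_{k+1}$ and every $z_{k+1}^j$. All iterates and estimators have finite second moments, by induction on $k$.

\emph{Estimation errors.} Put $d_k^j=v_k^j-\E_\zeta[H_k^j(\zeta)]$ and
\[
d_k=\sum_{j=0}^Jd_k^j=v_k-\nabla_xg(z_k),\qquad e_k=w_k-\nabla_yg(z_k),\qquad \tilde e_k=e_k-(1-\theta)^ke_0 .
\]
The vector $e_0=-\nabla_yg(z_0)$ is deterministic. By \eqref{upv} and \eqref{upw},
\begin{equation}\label{err}
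d_{k+1}^j=(1-\gamma_j)d_k^j+\xi_{k+1}^j,\qquad e_{k+1}=(1-\theta)e_k+\chi_{k+1}.
\end{equation}
Here $\xi_{k+1}^j$ and $\chi_{k+1}$ are obtained by subtracting the conditional mean from, respectively,
\begin{equation}\label{noise}
\begin{gathered}
(H_{k+1}^j-H_k^j+\gamma_jH_k^j)(I_{k+1}^j),\\
\nabla_yG(z_{k+1},\zeta_{k+1})-\nabla_yG(z_k,\zeta_{k+1})+\theta\nabla_yG(z_k,\zeta_{k+1}).
\end{gathered}
\end{equation}
Set $\xi_0^j=d_0^j$. Then $\xi_0^j=0$ for $j<J$, while $\E\xi_0^J=0$ and $\E\|\xi_0^J\|^2\le\rho^2\delta^2$. Define
\[
\cD=\sum_{j=0}^J\frac1{\gamma_j}\sum_{k=0}^N\E\|\xi_k^j\|^2,\qquad
\cE=\frac1\theta\sum_{k=1}^N\E\|\chi_k\|^2,\qquad \cV=\cD+\cE .
\]

\emph{Residuals.} The direction used in Step 2 is $\hat F_k=F_k(z_k)+(d_k,-e_k)$. Put
\[
r_k=\Big(\frac{x_k-x_{k+1}}{\alpha},\frac{y_k-y_{k+1}}{\beta}\Big),\qquad n_0=0,\qquad n_{k+1}=r_k-\hat F_k .
\]
The optimality conditions of \eqref{upx} and \eqref{upy} give $n_k\in N_{\Z}(z_k)$ for all $k$. Define
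\[
t_k=\hat F_k+n_k,\qquad Q_k=\frac{m(z_k,z_{k+1})}{\theta},\qquad \cT=\sum_k\E\big[\|t_k\|_*^2+Q_k\big].
\]

\emph{Anchor distances.} Define
\[
\ell_{k,j}=\|z_k-z_k^j\|,\qquad a_k=\|x_k-x_k^1\|^2+\nu\sum_{j=1}^J2^{-j}\ell_{k,j}^2,\qquad\cA=\sum_k\E[a_k].
\]
Let $s_k=\nu\sum_{j=1}^J\gamma_j(z_k-z_k^j)$. By the Cauchy--Schwarz inequality and $\nu\le\rho$,
\begin{equation}\label{sk}
\frac{\|s_k\|^2}{\rho}\le\gamma^2\nu\sum_{j=1}^J2^{-j}\ell_{k,j}^2\le\gamma^2a_k .
\end{equation}
The function $\psi_{k+1}-\psi_k$ is affine, so $F_{k+1}-F_k$ is a constant vector $u_k$. From \eqref{upa} and the first inequality in \eqref{sk},
\begin{equation}\label{uk}
u_k=\big(-\gamma(x_k-x_k^1)-s_k^x,\ s_k^y\big),\qquad\|u_k\|_*^2\le2\gamma^2a_k .
\end{equation}

Each of the next three lemmas bounds one of $\cV,\cT,\cA$ in terms of the other two and
\[
W=\frac{C_0}{\gamma}+\rho^2(D^2+\delta^2)N .
\]
We begin with the estimation errors.

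\begin{lem}\label{lem2}
We have
\begin{gather}
\sum_k\E\|d_k\|^2\le\cD,\qquad \sum_k\E\Big\|\sum_{j=0}^J\gamma_jd_k^j\Big\|^2\le\gamma^2\cD,\qquad\sum_{k=0}^N\E\Big\|\sum_{j=0}^J\xi_k^j\Big\|^2\le\gamma\cD,\label{dbound}\\
\E\|\tilde e_N\|^2+\theta\sum_k\E\|\tilde e_k\|^2\le\theta\cE,\qquad\theta\sum_k\E\|e_k\|^2\le\|e_0\|^2+\theta\cE.\label{ebound}
\end{gather}
Moreover,
\begin{equation}\label{I}
\cV\le6\cT+0.002\cA+2W .
\end{equation}
\end{lem}

\begin{proof}
The vectors $\xi_k^j$ are martingale differences in $k$, and for a fixed $k$ they are conditionally independent in $j$. They are therefore pairwise orthogonal in mean square. Since $d_k^j=\sum_{i=0}^k(1-\gamma_j)^{k-i}\xi_i^j$, the errors $d_k^0,\dots,d_k^J$ are also orthogonal, and
\[
\sum_k\E\|d_k^j\|^2\le\frac1{\gamma_j}\sum_{i=0}^N\E\|\xi_i^j\|^2 .
\]
Together with $\gamma_j\le\gamma$, this proves \eqref{dbound}.

Similarly, $\tilde e_0=0$ and $\E\|\tilde e_{k+1}\|^2\le(1-\theta)\E\|\tilde e_k\|^2+\E\|\chi_{k+1}\|^2$. Summation gives the first part of \eqref{ebound}. The second follows from $\E\|e_k\|^2=(1-\theta)^{2k}\|e_0\|^2+\E\|\tilde e_k\|^2$.

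For \eqref{I}, note that $\|z_{k+1}^j-z_k^j\|=\gamma_j\ell_{k,j}$ for $j\ge1$. For $0\le j<J$, we also have $\|z_k^j-z_k^{j+1}\|\le\ell_{k,j}+\ell_{k,j+1}$, where $\ell_{k,0}=0$, and $\gamma_j=2\gamma_{j+1}$. Each batch has $J$ samples. Applying Minkowski's inequality and Assumptions \ref{ass1}(i) and \ref{ass2} to \eqref{noise} therefore gives
\[
\big(J\,\E_k\|\xi_{k+1}^j\|^2\big)^{1/2}\le
\begin{cases}
\|z_{k+1}-z_k\|+3\gamma_1\ell_{k,1},&j=0,\\
2\gamma_j\ell_{k,j}+3\gamma_{j+1}\ell_{k,j+1},&1\le j<J,\\
\gamma_J\ell_{k,J}+\gamma_J\delta,&j=J.
\end{cases}
\]
Square these bounds using $(a+b)^2\le2a^2+2b^2$, divide by $J\gamma_j$, and add:
\begin{align}
\sum_{j=0}^J\frac{\E_k\|\xi_{k+1}^j\|^2}{\gamma_j}
&\le\frac1J\Big(\frac{2\|z_{k+1}-z_k\|^2}{\gamma}+17\sum_{j=1}^J\gamma_j\ell_{k,j}^2+2\theta\delta^2\Big)\nonumber\\
&\le2Q_k+0.0017a_k+2\theta\delta^2 .\label{xnoise}
\end{align}
The last step uses Lemma \ref{lem1}(a), $\theta=\gamma\rho$ and $\gamma/(J\nu)=10^{-4}$. For the dual noise, Lemma \ref{lem1}(b) and \eqref{noise} give
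\begin{equation}\label{ynoise}
\frac{\E_k\|\chi_{k+1}\|^2}{\theta}\le4Q_k+2\theta\delta^2 .
\end{equation}
The initial batch contributes at most $\rho^2\delta^2/\theta\le\rho^2\delta^2N$ to $\cD$. Summing \eqref{xnoise} and \eqref{ynoise} in expectation and using $4\theta\le\rho^2$ proves \eqref{I}.
\end{proof}

The next lemma shows that the residual $t_k$ contracts, up to the motion of the anchors and of the errors.

\begin{lem}\label{lem3}
We have
\begin{equation}\label{II}
\cT\le0.005\cA+0.05\cV+0.05W .
\end{equation}
\end{lem}

\begin{proof}
Since $\alpha=\eta$ and $\beta=\eta/\rho$, every vector $p$ satisfies
\begin{equation}\label{pair}
\langle p,r_k\rangle_*=-\eta^{-1}\langle p,z_{k+1}-z_k\rangle .
\end{equation}
Take $p=n_{k+1}-n_k=r_k-t_k$. Monotonicity of $N_{\Z}$ gives $\langle r_k-t_k,r_k\rangle_*\le0$. With Lemma \ref{lem1}(a) and $\theta=\eta^2$, we obtain
\begin{equation}\label{rk}
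\|r_k\|_*\le\|t_k\|_*,\qquad\|r_k\|_*^2=\eta^{-2}\|z_{k+1}-z_k\|_\rho^2\le Q_k .
\end{equation}
Let $\bar r_k=r_k+F_k(z_{k+1})-F_k(z_k)$. By \eqref{pair} and Lemma \ref{lem1}(c),
\begin{equation}\label{rbar}
\|\bar r_k\|_*^2\le\|r_k\|_*^2-\frac{m(z_k,z_{k+1})}{\eta}=\|r_k\|_*^2-\eta Q_k\le Q_k .
\end{equation}
From $t_{k+1}=r_k+\hat F_{k+1}-\hat F_k$ and \eqref{err}, we get $t_{k+1}=\bar r_k+p_k+\omega_{k+1}$, where
\[
p_k=u_k+\Big(-\sum_{j=0}^J\gamma_jd_k^j,\ \theta e_k\Big),\qquad
\omega_{k+1}=\Big(\sum_{j=0}^J\xi_{k+1}^j,\ -\chi_{k+1}\Big).
\]
The vectors $\bar r_k$ and $p_k$ are fixed under $\E_k$, and $\E_k\omega_{k+1}=0$. Young's inequality, \eqref{rbar} and \eqref{rk} give, in turn,
\begin{align}
\E_k\|t_{k+1}\|_*^2
&\le\Big(1+\frac\eta2\Big)\|\bar r_k\|_*^2+\frac3\eta\|p_k\|_*^2+\E_k\|\omega_{k+1}\|_*^2\nonumber\\
&\le\|r_k\|_*^2-\frac\eta2Q_k+\frac3\eta\|p_k\|_*^2+\E_k\|\omega_{k+1}\|_*^2\nonumber\\
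&\le\Big(1-\frac\eta4\Big)\|t_k\|_*^2-\frac\eta4Q_k+\frac3\eta\|p_k\|_*^2+\E_k\|\omega_{k+1}\|_*^2 .\label{trec}
\end{align}

It remains to sum this recursion. By \eqref{uk}, \eqref{dbound}, \eqref{ebound} and $\theta^2/\rho=\gamma\theta\le\gamma^2$,
\[
\sum_k\E\|p_k\|_*^2\le4\gamma^2\cA+2\gamma^2\cV+2\gamma\|e_0\|^2 .
\]
Since $w_0=0$ and $\nabla\psi_0(z_0)=0$, we have $t_0=(\nabla_xg(z_0)+d_0,0)$. Hence, by \eqref{dbound} and $\theta/\rho=\gamma$,
\[
\E\|t_0\|_*^2+\sum_k\E\|\omega_{k+1}\|_*^2\le\|\nabla_xg(z_0)\|^2+\gamma\cV .
\]
Sum \eqref{trec} in expectation, multiply by $4/\eta$ and use $\gamma/\eta=0.01$. This yields
\[
\cT\le0.0048\cA+0.0424\cV+\frac{0.04\|\nabla_xg(z_0)\|^2+0.0024\|e_0\|^2}{\gamma}.
\]
Finally, $\|\nabla_xg(z_0)\|^2+\|e_0\|^2\le C_0$, which proves \eqref{II}.
\end{proof}

To bound the anchor distances, we regard the dual error as a linear term of the objective. Define
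\[
\tilde g_k(z)=g_k(z)+\langle e_k,y-y_0\rangle,\qquad P_k=\min_{x\in\X}\max_{y\in\Y}\tilde g_k(x,y).
\]
The function $\tilde g_k$ is $1$-strongly convex in $x$ and $\rho$-strongly concave in $y$. It thus has a unique saddle point $z_k^*=(x_k^*,y_k^*)$, which is fixed under $\E_k$.

\begin{lem}\label{lem4}
We have
\begin{equation}\label{III}
\cA\le8(\cT+\cV+W).
\end{equation}
\end{lem}

\begin{proof}
The map $F_k+(0,-e_k)+N_{\Z}$ contains $0$ at $z_k^*$ and contains $t_k-(d_k,0)$ at $z_k$. By Lemma \ref{lem1}(a), it is $1$-strongly monotone in $\|\cdot\|_\rho$. Hence
\begin{equation}\label{track}
\|z_k-z_k^*\|_\rho^2\le\|t_k-(d_k,0)\|_*^2\le2\|t_k\|_*^2+2\|d_k\|^2 .
\end{equation}

The difference $\tilde g_{k+1}-\tilde g_k$ is affine, and its $y$-gradient is $\chi_{k+1}-\theta e_k-s_k^y$. Strong concavity gives $\tilde g_k(x_k^*,y)\le P_k-\frac\rho2\|y-y_k^*\|^2$ on $\Y$. Completing the square in $y-y_k^*$, we obtain
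\begin{align}
P_{k+1}\le\max_{y\in\Y}\tilde g_{k+1}(x_k^*,y)
\le{}&P_k+(\psi_{k+1}-\psi_k)(z_k^*)+\langle\chi_{k+1}-\theta e_k,y_k^*-y_0\rangle\nonumber\\
&+\frac1{2\rho}\|\chi_{k+1}-\theta e_k-s_k^y\|^2 .\label{Prec}
\end{align}

We estimate the terms on the right. For $1\le j\le J$, \eqref{upa} gives
\[
\|z_k^*-z_{k+1}^j\|^2=(1-\gamma_j)\|z_k^*-z_k^j\|^2+\gamma_j\|z_k^*-z_k\|^2-\gamma_j(1-\gamma_j)\ell_{k,j}^2,
\]
and the same identity holds for the $x$-blocks. Insert these identities in \eqref{psi} and discard the nonpositive multiples of $\|z_k^*-z_k^j\|^2$ and $\|x_k^*-x_k^1\|^2$. As $\gamma_1=\gamma/2$ and $\sum_{j=1}^J\gamma_j\le\gamma$,
\begin{align}
(\psi_{k+1}-\psi_k)(z_k^*)
&\le\frac\gamma2\big(\|x_k-x_k^*\|^2+\nu\|z_k-z_k^*\|^2\big)-\frac{\gamma(1-\gamma)}2a_k\nonumber\\
&\le\gamma\|z_k-z_k^*\|_\rho^2-\frac{\gamma(1-\gamma)}2a_k .\label{gain}
\end{align}
By $\E_k\chi_{k+1}=0$ and \eqref{sk}, the conditional expectation of the last two terms of \eqref{Prec} is at most
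\begin{equation}\label{loss}
\theta D\|e_k\|+\gamma\theta\|e_k\|^2+\gamma^2a_k+\frac{\E_k\|\chi_{k+1}\|^2}{2\rho}.
\end{equation}
At the endpoints, $\psi_0(x_0,y)=-\frac\rho2\|y-y_0\|^2\le0$ and $\psi_N\ge-\rho D^2$ on $\Z$. Thus
\[
P_0\le\Phi(x_0)+D\|e_0\|,\qquad P_N\ge\Phi_*-\rho D^2-D\|e_N\| .
\]

Now sum \eqref{Prec} and take expectations. Use \eqref{track}, \eqref{gain}, \eqref{loss}, \eqref{dbound} and \eqref{ebound}, together with $\frac{1-\gamma}2-\gamma\ge\frac14$. We get
\begin{align*}
\frac\gamma4\cA\le{}&\Phi(x_0)-\Phi_*+D\|e_0\|+\rho D^2+2\gamma(\cT+\cD)+\gamma\|e_0\|^2+\gamma\Big(\theta+\frac12\Big)\cE\\
&+D\,\E\Big[\|e_N\|+\theta\sum_k\|e_k\|\Big].
\end{align*}
For each $k\le N$,
\[
D\|e_k\|\le(1-\theta)^kD\|e_0\|+\frac{\rho D^2}2+\frac{\|\tilde e_k\|^2}{2\rho}.
\]
Since $(1-\theta)^N+\theta\sum_k(1-\theta)^k=1$, it follows from \eqref{ebound} that
\[
D\,\E\Big[\|e_N\|+\theta\sum_k\|e_k\|\Big]\le D\|e_0\|+\frac{\rho D^2}2(1+\theta N)+\frac\gamma2\cE .
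\]
Using $\theta N\ge1$ and \eqref{C0}, we conclude that
\[
\frac\gamma4\cA\le C_0+2\rho\theta D^2N+2\gamma(\cT+\cV).
\]
Multiplication by $4/\gamma$ proves \eqref{III}.
\end{proof}

The three estimates combine into the main result, which we state for general $L$.

\begin{thm}\label{thm1}
Let Assumptions \ref{ass1}--\ref{ass3} hold, and put $S=\sqrt{L^2D^2+\delta^2}$. Run Algorithm \ref{alg} with the parameters \eqref{par} and $K\ge1/\theta$. Then
\begin{equation}\label{rate}
\big(\E[\cR(z_{\hat k})^2]\big)^{1/2}\le2600\sqrt{\frac{LC_0}{\rho K}}+37\rho S+\exp(-\theta K)\sqrt{LC_0}.
\end{equation}
In particular, for $0<\eps\le S$, the output is $\eps$-stationary if
\begin{equation}\label{JK}
J=\Big\lceil\log_2\frac{111S}{\eps}\Big\rceil,\qquad
K=\Big\lceil\max\Big\{\frac{7800^2LC_0}{\rho\eps^2},\ \frac1\theta\ln\Big(3+\frac{3\sqrt{LC_0}}{\eps}\Big)\Big\}\Big\rceil .
\end{equation}
With this choice, the number of iterations is
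\begin{equation}\label{Teps}
T(\eps)=2K=\cO\bigg(\frac{LC_0S}{\eps^3}+\frac{S^2}{\eps^2}\ln\Big(3+\frac{\sqrt{LC_0}}{\eps}\Big)\bigg),
\end{equation}
and the total number of stochastic gradients is $\cO\big(T(\eps)\log^2(2S/\eps)\big)$. The hidden constants are absolute.
\end{thm}

\begin{proof}
Take $L=1$. Substituting \eqref{III} in \eqref{II} gives $0.96\cT\le0.09(\cV+W)$. Hence
\[
\cT\le0.1(\cV+W),\qquad\cA\le8.8(\cV+W).
\]
Then \eqref{I} gives $\cV\le0.62(\cV+W)+2W$. All these quantities are finite, so
\begin{equation}\label{closed}
\cV\le7W,\qquad\cT\le0.8W,\qquad\cA\le71W .
\end{equation}

We next bound the residual of the original problem. By the definition of $t_k$,
\[
V(z_k)+n_k=t_k-(d_k,-e_k)-\big(\nabla_x\psi_k(z_k),-\nabla_y\psi_k(z_k)\big).
\]
Since $\nu\sum_{j=1}^J2^j\le2$, the Cauchy--Schwarz inequality gives
\[
\|\nabla\psi_k(z_k)\|\le2\|x_k-x_k^1\|+\nu\sum_{j=1}^J\ell_{k,j}+2\rho D\le\sqrt{6a_k}+2\rho D .
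\]
As $n_k\in N_{\Z}(z_k)$ and $\|\cdot\|\le\|\cdot\|_*$, for $k\ge K$ we have
\[
\cR(z_k)\le\|t_k\|_*+\|(d_k,\tilde e_k)\|+\sqrt{6a_k}+2\rho D+\exp(-\theta K)\|e_0\| .
\]
Apply Minkowski's inequality with respect to the samples and $\hat k$. By \eqref{dbound}, \eqref{ebound}, \eqref{closed} and $2\rho D\le\sqrt{2W/K}$,
\begin{align*}
\big(\E[\cR(z_{\hat k})^2]\big)^{1/2}
&\le\big(\sqrt{0.8}+\sqrt7+\sqrt{426}+\sqrt2\big)\sqrt{W/K}+\exp(-\theta K)\|e_0\|\\
&\le26\sqrt{\frac{10^4C_0}{\rho K}+2\rho^2S^2}+\exp(-\theta K)\sqrt{C_0}.
\end{align*}
This implies \eqref{rate} for $L=1$, and rescaling gives the general case.

Under \eqref{JK}, we have $\theta K\ge1$, and each term on the right of \eqref{rate} is at most $\eps/3$. Moreover, $1/\rho\le222S/\eps$ and $1/\theta=10^4/\rho^2$, which gives \eqref{Teps}. The algorithm uses at most $4^J+16J^2K$ stochastic gradients, and $4^J\le1/\theta\le K$.
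\end{proof}

\begin{re}
For fixed problem data, Theorem \ref{thm1} gives $\cO(\eps^{-3})$ iterations and $\cO(\eps^{-3}\log^2(1/\eps))$ stochastic gradients. Up to logarithms, this saves a factor $\eps^{-3.5}$ in stochastic gradients over \cite{ZX} and a factor $\eps^{-1.5}$ over \cite{SPDE}. The algorithm stores $\cO(\log(1/\eps))$ vectors. Unlike the parameters of FORMDA, its parameters depend on the target accuracy.
\end{re}

\begin{re}\label{re:mean}
Suppose that Assumption \ref{ass1}(ii) is replaced by concavity of $g(x,\cdot)$ alone. Parts (a) and (c) of Lemma \ref{lem1} remain true, since the lemma applies to the deterministic function $G=g$. The only other use of part (b) is \eqref{ynoise}. If \eqref{upw} is averaged over $1/\rho$ independent samples, then Assumption \ref{ass1}(i) and Lemma \ref{lem1}(a) give
\[
\E_k\|\chi_{k+1}\|^2\le2\rho\|z_{k+1}-z_k\|^2+2\theta^2\delta^2\le2\theta Q_k+2\theta^2\delta^2,
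\]
so \eqref{ynoise} still holds. Hence \eqref{rate} and \eqref{Teps} are unchanged, and the number of stochastic gradients is $\cO(K/\rho)=\cO(\eps^{-4})$. Concavity of the samples is what allows a single dual sample per iteration.
\end{re}

\subsection{Nonsmooth Case.}
We turn to the composite problem treated in \cite{ZX},
\begin{equation}\label{probn}
\min_{x\in\X}\max_{y\in\Y}\ g(x,y)+f(x)-h(y),
\end{equation}
where $f$ and $h$ are convex and continuous on $\X$ and $\Y$, respectively. Let
\[
M(z)=\partial(f+\iota_{\X})(x)\times\partial(h+\iota_{\Y})(y).
\]
In this subsection we put
\[
\cR(z)=\operatorname{dist}\big(0,V(z)+M(z)\big),\qquad\Phi(x)=f(x)+\max_{y\in\Y}\{g(x,y)-h(y)\}.
\]
By the argument after Definition \ref{def}, this residual dominates the proximal stationarity gap.

The algorithm MAMDA-NS starts from $z_0\in\Z$ and a vector $n_0\in M(z_0)$. One proximal step from an arbitrary point produces such a pair. It differs from Algorithm \ref{alg} in two places. First, $w_0=n_0^y$. Second, the projections in \eqref{upx} and \eqref{upy} are replaced by the maps
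\[
p\mapsto\arg\min_{x\in\X}\Big\{f(x)+\frac{\|x-p\|^2}{2\alpha}\Big\},\qquad
p\mapsto\arg\min_{y\in\Y}\Big\{h(y)+\frac{\|y-p\|^2}{2\beta}\Big\}.
\]

\begin{thm}\label{thm2}
Let Assumptions \ref{ass1}--\ref{ass3} hold with the above $\Phi$. Then all conclusions of Theorem \ref{thm1} hold for MAMDA-NS applied to \eqref{probn}, with
\[
C_0=\Phi(x_0)-\Phi_*+2D\|\nabla_yg(z_0)-n_0^y\|+\frac{\|V(z_0)+n_0\|^2}{L}.
\]
\end{thm}

\begin{proof}
Make the two reductions of Section \ref{sec21}, dividing $f$, $h$ and $n_0$ by $L$ as well. Keep all definitions from that section, but use the given $n_0$. The optimality conditions of the proximal steps give $n_{k+1}=r_k-\hat F_k\in M(z_{k+1})$. The initial error $e_0=n_0^y-\nabla_yg(z_0)$ is deterministic. With $q_0=\nabla_xg(z_0)+n_0^x$, we have
\[
t_0=(q_0+d_0,0),\qquad (q_0,e_0)=V(z_0)+n_0,\qquad\|q_0\|^2+\|e_0\|^2\le C_0 .
\]

Lemmas \ref{lem1} and \ref{lem2} use no property of the projections other than feasibility. Lemma \ref{lem3} uses the monotonicity of $N_{\Z}$, which $M$ shares. Its proof therefore applies with $q_0$ in place of $\nabla_xg(z_0)$.

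In Lemma \ref{lem4}, add $f(x)-h(y)$ to $\tilde g_k$. This preserves strong convexity, strong concavity and the difference $\tilde g_{k+1}-\tilde g_k$. The saddle point is now the zero of $F_k+(0,-e_k)+M$, so \eqref{track} holds. The bounds on $P_0$ and $P_N$ hold with the new $\Phi$.

Thus \eqref{I}, \eqref{II} and \eqref{III} are all valid. The proof of Theorem \ref{thm1} then applies, because $\cR(z_k)\le\|V(z_k)+n_k\|$.
\end{proof}

\section{Optimality of the Exponent}\label{sec3}
We use the following result of Arjevani et al. \cite[Theorem 3 and Section 5]{Arj}. There are absolute constants $c,c'>0$ with the following property. Let $L,\Lambda,\delta>0$ and $0<\eps\le c'\sqrt{L\Lambda}$. Consider any randomized algorithm that evaluates each sample at a fixed number of simultaneously chosen points. Then, in a sufficiently large dimension $d$, there is a function $\phi(x)=\E[\phi(x,\zeta)]$ on $\mathbb{R}^d$ such that
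\begin{itemize}
\item $\phi(0)-\inf\phi\le\Lambda$;
\item the sample gradients are unbiased, have variance at most $\delta^2$, and are mean-square $L$-Lipschitz;
\item the algorithm needs at least $cL\Lambda\delta\eps^{-3}$ samples to produce a point $x$ with $\E\|\nabla\phi(x)\|\le\eps$.
\end{itemize}

Take $\X=\mathbb{R}^d$, $x_0=0$, any $\Y$ of diameter at most $D$, and $G(x,y,\zeta)=\phi(x,\zeta)$. Assumptions \ref{ass1}--\ref{ass3} hold and $\cR(x,y)=\|\nabla\phi(x)\|$. Since $\|\nabla\phi(0)\|^2\le2L\Lambda$, we have $C_0\le3\Lambda$. Therefore the problems satisfying our assumptions with $C_0\le3\Lambda$ require $\Omega(L\Lambda\delta\eps^{-3})$ stochastic gradients in the worst case.

Algorithm \ref{alg} belongs to this oracle model. Hence the dependence on $\eps$ in Theorem \ref{thm1} is optimal for our problem class, up to the factor $\log^2(1/\eps)$. When $LD=\cO(\delta)$, the leading term is also optimal in $L$, $C_0$ and $\delta$, up to logarithms. These hard instances are unconstrained and mean-square smooth. We do not claim a lower bound for the subclass in \cite{ZX}, where $\X$ is compact and all samples share one Lipschitz constant.

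\section{Conclusions}\label{sec4}
With smooth samples that are concave in the dual variable, an $\eps$-stationary point of a stochastic nonconvex-concave minimax problem can be found by a single-loop method with $\cO(\eps^{-3}\log^2(1/\eps))$ stochastic gradients. The same bound holds with nonsmooth convex terms. Its exponent equals that of stochastic nonconvex minimization. We have not optimized the numerical constants or tested the method experimentally. It remains open whether the two logarithmic factors can be removed.

\end{document}
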